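# Constrained Optimal Flocking without Communication or Velocity Alignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers double integrators that must agree on a velocity minimizing a sum of private costs over the nonempty intersection of private closed convex sets. The agents send no messages and do not measure the velocities of their neighbors. We give a control law with arbitrary positive parameters that uses only an agent's own velocity and the relative positions within its sensing range. For an initially connected and separated group, it keeps a prescribed safety distance, preserves the initial links, and enforces the velocity constraints after a finite time. For convex costs, the velocities reach consensus and approach the optimal set whenever that set is nonempty and bounded, with no constraint qualification. They converge to one optimal point, even if the optimal set is unbounded, when the constraint sets satisfy a Dini error bound at some optimal point. This covers every solvable convex problem with semialgebraic constraint sets, and the Dini condition is sharp for the law. For weakly convex costs and compact sets, stationarity is proved under a Sard condition. The potentials are unbounded, and no a priori input bound is claimed.

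## 1. Introduction

In distributed optimization, a network minimizes a sum of costs, each of which is private to one agent. Nedić et al. [1] treated local constraint sets by projection methods. Zeng et al. [2] gave a continuous-time primal-dual algorithm for nonsmooth costs. Lin et al. [3] allowed different, unbounded constraint sets with no constraint qualification, provided that each convex cost has a nonempty bounded set of minimizers. In these works the graph is given in advance, and each agent reads the decision variables of its neighbors.

For mobile agents the graph depends on the motion. Rahili et al. [4] combined unconstrained, strongly convex optimization with connectivity maintenance and collision avoidance. Their law for double integrators uses relative velocities. Yang et al. [5] took the common velocity of a flock as the decision variable and added local constraints. Their main theorem assumes that the graph is connected at all times, that the constraint sets are bounded, and that two gains exceed thresholds depending on the whole network. The costs must be strictly convex, with gradients equal to $\sigma v$ plus a bounded term. Chen et al. [6] later obtained flocking and optimization in fixed time by means of communication.

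Flocking without velocity sensing was studied by Su et al. [7] and Jond et al. [8], without private costs. Bürger et al. [9] and Zhao et al. [10] showed that physical couplings can act as Lagrange multipliers of a network optimization problem. That idea is the closest to ours. Their analyses use monotone couplings and the existence of a steady state. Flocking forces are not monotone, and with private constraints a multiplier need not exist.

We solve the problem of [5] when no agent can observe the decision variable of any other agent. To our knowledge, this has not been done before. There are three contributions.

1. For an initially connected and separated group with compatible constraints, we prove connectivity, a safety distance, and finite-time constraint satisfaction. No gain threshold is needed.
2. For convex costs, possibly nonsmooth and not strictly convex, we prove optimality without multipliers. The optimal set must either be nonempty and bounded or contain a point of Dini regularity. With semialgebraic constraint sets, the velocities converge if and only if the problem has a solution. We also show that, for our law, no concave non-Dini modulus can replace the Dini condition.
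3. We treat weakly convex costs on compact sets under a Sard condition. When multipliers exist, we give rates for two choices of the parameters.

Section 2 collects notation and standard facts. Section 3 states the problem and the algorithm. Section 4 gives the main theorem, its proof in three steps, and two extensions. Section 5 contains examples and the sharpness result, and Section 6 concludes.

## 2. Notations and Preliminaries

*Notations.* Let $\mathcal N=\{1,\dots,N\}$. For a nonempty closed convex set $Y$, the projection onto $Y$ is $P_Y$. Vectors $y_i\in\mathbb R^n$ are stacked as $y=(y_1,\dots,y_N)$. For $z\in\mathbb R^n$ we write $\mathbf z=(z,\dots,z)$. The orthogonal projection
$$\Pi=\left(I_N-\tfrac1N\mathbf 1\mathbf 1^T\right)\otimes I_n$$
subtracts the mean, so $\Pi\mathbf z=0$. The letter $C$ denotes constants that do not depend on time and may change from line to line.

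The sensing graph $\mathcal G(t)$ has edge set $\mathcal E(t)=\{(i,j):i\ne j,\ \|x_i(t)-x_j(t)\|<R\}$, where $x_i$ is the position of agent $i$. The neighbor set of $i$ is $N_i$.

A function $h:\mathbb R^n\to\mathbb R$ is *$\rho$-weakly convex*, with $\rho\ge0$, if $h+\frac\rho2\|\cdot\|^2$ is convex. Its subdifferential is $\partial h(y)=\partial(h+\frac\rho2\|\cdot\|^2)(y)-\rho y$. For convex functions we take $\rho=0$.

**Lemma 1** (standard convex analysis; see [11]). *Let $Y$ be nonempty, closed, and convex. Then $\langle y-P_Y(y),y-z\rangle\ge0$ for $z\in Y$. Outside $Y$, the function $\operatorname{dist}(\cdot,Y)$ is $C^1$, with gradient $(y-P_Y(y))/\|y-P_Y(y)\|$.*

*A $\rho$-weakly convex function $h$ is locally Lipschitz, $\partial h$ is nonempty and locally bounded, and*
$$\langle g,y-z\rangle\ge h(y)-h(z)-\tfrac\rho2\|y-z\|^2\qquad\text{for all }y,z\text{ and }g\in\partial h(y).\tag{1}$$

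Solutions of differential equations are understood in the sense of Filippov. They are locally absolutely continuous. At almost every time, the derivative lies in the closed convex hull of the values of the right-hand side on each neighborhood of the current state.

**Lemma 2** (see [12]). *If the right-hand side is measurable and locally bounded on an open set of times and states, a Filippov solution starts from every point. Every solution can be continued until it leaves each compact subset of that set.*

## 3. Problem Formulation

The agents move in $\mathbb R^n$ according to
$$\dot x_i=v_i,\qquad \dot v_i=u_i,\qquad i\in\mathcal N.\tag{2}$$
Agent $i$ alone knows a cost $f_i:\mathbb R^n\to\mathbb R$ and a set $\Omega_i$. The common velocity should solve
$$\text{minimize } f(z)=\sum_{i=1}^Nf_i(z)\quad\text{subject to } z\in\Omega=\bigcap_{i=1}^N\Omega_i.\tag{3}$$
Let $X$ be the optimal set and $f^*$ the optimal value. With $\Phi(y)=\sum_if_i(y_i)$, an equivalent problem is
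$$\text{minimize }\Phi(y)\quad\text{subject to }\Pi y=0,\quad y\in\textstyle\prod_i\Omega_i.\tag{4}$$
A safety distance $r\in[0,R)$ is prescribed.

**Assumption 3.** Each $\Omega_i$ is closed and convex, and $\Omega\neq\emptyset$. Each $f_i$ is $\rho$-weakly convex for some $\rho\ge0$. The graph $\mathcal G(0)$ is connected, and $\|x_i(0)-x_j(0)\|>r$ for $i\ne j$.

The initial velocities are arbitrary. The next property is used only for convergence to a single point.

**Definition 4.** A nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ is a *modulus* of the constraint sets at $z\in\Omega$ if
$$\operatorname{dist}(y,\Omega)\le\omega\Big(\max_i\operatorname{dist}(y,\Omega_i)\Big)\tag{5}$$
for all $y\in\mathbb R^n$ near $z$. The sets are *Dini regular* at $z$ if they have a modulus there with $\int_0^1\omega(\delta)\,d\delta/\delta<\infty$.

**Remark 5.** A linear modulus exists if the relative interiors of the sets meet [13]. Semialgebraic sets are Dini regular at every point of $\Omega$, however they touch. To see this, recall the Łojasiewicz inequality [14, Section 2.6]. If $g,h$ are continuous semialgebraic functions on a compact semialgebraic set and $h^{-1}(0)\subset g^{-1}(0)$, then $|g|\le C|h|^\theta$ for some $\theta>0$. This gives (5) with $\omega(\delta)=C\delta^\theta$.

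We use barrier potentials of the type in [4, 15].

**Definition 6.** Let $V_{ij}=\psi_{ij}(\|x_i-x_j\|)$, where $\psi_{ij}=\psi_{ji}$ is nonnegative and $C^1$ and has the following properties.

1. $\psi_{ij}(\ell)\to\infty$ as $\ell\downarrow r$.
2. If $(i,j)\in\mathcal E(0)$, its domain is $(r,R)$ and $\psi_{ij}(\ell)\to\infty$ as $\ell\uparrow R$.
3. Otherwise, its domain is $(r,\infty)$ and it vanishes on $[R,\infty)$.

For a desired spacing $d\in(r,R)$, one choice is
$$\psi_{ij}(\ell)=\frac{(d-\ell)_+^2}{\ell-r}+\frac{(\ell-d)_+^2}{R-\ell},\tag{6}$$
with the second term omitted when $(i,j)\notin\mathcal E(0)$. Put $V=\sum_{i<j}V_{ij}$. On its domain, $\nabla_{x_i}V=\sum_{j\in N_i}\nabla_{x_i}V_{ij}$ and $\sum_i\nabla_{x_i}V=0$.

Let $g_i$ be a measurable selection of $\partial f_i$. Let $\nu_i(y)=(y-P_{\Omega_i}(y))/\|y-P_{\Omega_i}(y)\|$ outside $\Omega_i$, and let $\nu_i=0$ on $\Omega_i$. Each agent chooses its own constants $m_i(0),\gamma_i,\beta_i>0$ and $\kappa_i\ge0$, and any $w_i(0)\in\mathbb R^n$. The algorithm is
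$$
\begin{aligned}
m_i(t)&=m_i(0)+\kappa_it,\qquad \dot w_i=\gamma_i(v_i-w_i),\\
a_i&=-\frac1{m_i(t)}\Big[\sum_{j\in N_i}\nabla_{x_i}V_{ij}+g_i(v_i)\Big]-\gamma_i(v_i-w_i),\\
u_i&=a_i-(\beta_i+\|a_i\|)\,\nu_i(v_i).
\end{aligned}\tag{7}
$$

**Remark 7.** There is no alignment term in (7). Agent $i$ uses its own velocity and the relative positions it senses, and it remembers which agents were its initial neighbors. The state $w_i$ filters the agent's own velocity and supplies damping, as in the saddle flows of [16, 17]. The last term is the normalized projection term of [5], with a locally computed gain. The factor $m_i(t)$ acts as a growing mass. Since $m_i(0)$ and $\kappa_i$ are free, the agents' clocks may have different offsets and different constant rates.

## 4. Main Theorem and Convergence Analysis

**Theorem 8.** *Under Assumption 3, system (2) with algorithm (7) has a solution, and every maximal solution has the following properties.*

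*(i) It exists for all $t\ge0$. At all times, $\|x_i-x_j\|>r$ for $i\ne j$, and $\mathcal E(0)\subset\mathcal E(t)$.*

*(ii) $v_i(t)\in\Omega_i$ for all $t\ge\operatorname{dist}(v_i(0),\Omega_i)/\beta_i$.*

*Suppose in addition that every $f_i$ is convex and every $\kappa_i$ is positive.*

*(iii) If $X$ is nonempty and bounded, then $\min_{z\in X}\|v(t)-\mathbf z\|\to0$.*

*(iv) If the constraint sets are Dini regular at some point of $X$, then all $v_i(t)$ converge to the same point of $X$.*

*(v) If all $v_i(t)$ converge, their limits coincide and belong to $X$. In particular, for semialgebraic $\Omega_i$, the velocities converge if and only if $X\ne\emptyset$.*

The proof has three steps: global set convergence and safety, consensus analysis, and optimal set convergence.

*Proof.* **Step 1: global set convergence and safety.** At every state, (7) gives
$$m_i(u_i+\dot w_i)+\nabla_{x_i}V=-g_i(v_i)-m_i(\beta_i+\|a_i\|)\nu_i(v_i).$$
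By Lemma 1, the following inequalities therefore hold with $u_i$ in place of $\dot v_i$:
$$\big\langle m_i(\dot v_i+\dot w_i)+\nabla_{x_i}V,\ v_i-z\big\rangle\le f_i(z)-f_i(v_i)+\tfrac\rho2\|v_i-z\|^2\quad(z\in\Omega_i),\tag{8}$$
$$\langle\dot v_i,\nu_i(v_i)\rangle\le-\beta_i\quad(v_i\notin\Omega_i).\tag{9}$$
Both are affine in $\dot v_i$, with coefficients continuous in the state. For (9), this continuity holds on the open set $v_i\notin\Omega_i$. Since $u_i$ is locally bounded, every Filippov solution inherits both inequalities at almost every time. The exceptional null set does not depend on $z$. By (9), as long as the solution exists,
$$\operatorname{dist}(v_i(t),\Omega_i)\le\big(\operatorname{dist}(v_i(0),\Omega_i)-\beta_it\big)_+ .$$

For $z\in\Omega$, define
$$K_i^z=\tfrac12\|v_i-z\|^2+\tfrac12\|w_i-z\|^2,\qquad E^z=\sum_im_iK_i^z+V.$$
We have $\dot K_i^z=\langle\dot v_i+\dot w_i,v_i-z\rangle-\gamma_i\|v_i-w_i\|^2$ and $\dot V=\sum_i\langle\nabla_{x_i}V,v_i-z\rangle$. Summing (8) gives
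$$\dot E^z\le\sum_i\kappa_iK_i^z+f(z)-\Phi(v)+\tfrac\rho2\|v-\mathbf z\|^2-\sum_im_i\gamma_i\|v_i-w_i\|^2.\tag{10}$$

Fix $z$. Applying (1) to subgradients at $z$ shows that $f(z)-\Phi(v)\le C(1+\|v-\mathbf z\|^2)$. Hence $\dot E^z\le C(1+E^z)$. By Gronwall's inequality, $V$, $v$, $w$, and consequently $x$ are bounded on bounded time intervals. On such intervals the state stays in a compact subset of the domain, by Definition 6. Lemma 2 now gives (i) and (ii).

Any two agents are joined by a path of at most $N-1$ initial edges. Thus there is a constant $\Delta$ with
$$\|\Pi x(t)\|\le\Delta\qquad(t\ge0).\tag{11}$$
From now on, $t$ is large enough that $v\in\prod_i\Omega_i$.

**Step 2: consensus analysis.** Assume that all $\kappa_i>0$. This step does not use convexity of the costs. Put $s=t+\min_i m_i(0)/\kappa_i$, so that $m_i\ge\kappa_is$ and $m_i/s\to\kappa_i$. Define
$$H^z=\frac{E^z}{s},\qquad J=-s^{-2/3}\langle\Pi x,w\rangle,\qquad W^z=H^z+J.$$
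Cross terms such as $J$ are a standard device; see [18] for correctors in flocking. Since $\langle\Pi x,w\rangle=\langle\Pi x,w-\mathbf z\rangle$, we have
$$\|v-\mathbf z\|^2+\|w-\mathbf z\|^2\le CH^z,\qquad |W^z-H^z|\le Cs^{-2/3}(1+H^z),\tag{12}$$
with $C$ independent of $z$. In particular, for large $t$ and all $z\in\Omega$,
$$1\le1+H^z\le2(1+W^z).\tag{13}$$

Write $A=\|\Pi v\|$, $B=\|v-w\|$, and $c_0=\min_i\kappa_i\gamma_i$. We have $s\dot H^z=\dot E^z-E^z/s$ and $\sum_i\kappa_iK_i^z\le(E^z-V)/s$. Hence (10) yields
$$s\dot H^z\le f(z)-\Phi(v)+\tfrac\rho2\|v-\mathbf z\|^2-c_0sB^2-V/s.$$

Next, $\langle\Pi v,w\rangle\ge A^2-AB$. By (11), $|\langle\Pi x,\dot w\rangle|\le CB$ and $|\langle\Pi x,w\rangle|\le\Delta(A+B)$. Therefore
$$s\dot J\le-s^{1/3}A^2+s^{1/3}AB+Cs^{-2/3}A+Cs^{1/3}B.$$
By Young's inequality, the last three terms are at most, respectively,
$$\tfrac14s^{1/3}A^2+s^{1/3}B^2,\qquad \tfrac14s^{1/3}A^2+Cs^{-5/3},\qquad \tfrac{c_0}4sB^2+Cs^{-1/3}.$$
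Also $s^{1/3}\le c_0s/4$ for large $t$. We conclude that, for almost every large $t$ and all $z\in\Omega$,
$$s\dot W^z\le f(z)-\Phi(v)+\tfrac\rho2\|v-\mathbf z\|^2-\Gamma+Cs^{-1/3},\tag{14}$$
where $C$ is independent of $z$ and
$$\Gamma=\tfrac12s^{1/3}\|\Pi v\|^2+\tfrac{c_0}2s\|v-w\|^2+V/s.$$
Thus velocity disagreement is penalized with a weight tending to infinity, although no agent measures it.

The form of $\Gamma$, the closedness of the sets, and (12) give the following observation.

**(O)** Suppose that $t_k\to\infty$ and that $v(t_k)$ and $\Gamma(t_k)$ are bounded. Along a subsequence, both $v(t_k)$ and $w(t_k)$ tend to $\mathbf y$ for some $y\in\Omega$. If also $\Gamma(t_k)\to0$ along it, then $H^y(t_k)\to0$ and $W^y(t_k)\to0$.

**Step 3: optimal set convergence.** Now let $\rho=0$. For (iii) and (iv), put $Q=\Phi(v)-f^*+\Gamma$. Then (14) reads
$$s\dot W^z\le-Q+Cs^{-1/3}\qquad(z\in X).\tag{15}$$
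We first record a consequence of (O).

**(O′)** Suppose that $t_k\to\infty$, that $v(t_k)$ is bounded, and that $\limsup Q(t_k)\le0$. Then $W^y(t_k)\to0$ along a subsequence, for some $y\in X$.

Indeed, $\Gamma(t_k)$ is bounded, so (O) gives $y\in\Omega$ with $f(y)-f^*+\limsup\Gamma(t_k)\le0$ along a subsequence. Both $f(y)-f^*$ and $\Gamma$ are nonnegative. Hence $y\in X$ and $\Gamma(t_k)\to0$.

*Proof of (iii).* We show that the boundedness hypothesis in (O′) follows from the other two. Fix $z\in X$ and $b>\sqrt N\operatorname{diam}X$. Suppose that $\|v(t_k)-\mathbf z\|>b$ along a subsequence. Let $y^k\in\prod_i\Omega_i$ be the point of the segment from $\mathbf z$ to $v(t_k)$ at distance $b$ from $\mathbf z$. The convex function
$$y\mapsto\Phi(y)-f^*+\tfrac12s(t_k)^{1/3}\|\Pi y\|^2$$
vanishes at $\mathbf z$ and is at most $Q(t_k)$ at $v(t_k)$. Its value at $y^k$ is therefore at most $Q(t_k)_+$, which tends to zero. Every cluster point of $(y^k)$ is then of the form $\mathbf y$ with $y\in X$ and $\sqrt N\|y-z\|=b$. This contradicts the choice of $b$.

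Let $G=\min_{z\in X}W^z$. This function is continuous, and it is bounded below by (13). For large $t'<t''$, integrate (15) with a point $z$ that attains the minimum at $t'$. This gives
$$G(t'')\le G(t')-\int_{t'}^{t''}\big(Q-Cs^{-1/3}\big)\frac{dt}s.\tag{16}$$

Fix $\varepsilon>0$. There are $\eta>0$ and $T$ such that $Q-Cs^{-1/3}\ge\eta$ whenever $t\ge T$ and $G(t)\ge\varepsilon$. Otherwise there would be times $t_k\to\infty$ with $G(t_k)\ge\varepsilon$ and $\limsup Q(t_k)\le0$, contrary to (O′). Since $\int^\infty dt/s=\infty$, (16) shows that $G\le\varepsilon$ at some time after $T$. It also shows that $G$ decreases on every later interval where $G>\varepsilon$, so $G$ cannot exceed $\varepsilon$ again. Hence $\limsup G\le0$, and (12) and (13) give (iii).

*Proof of (iv).* Let (5) hold with a Dini modulus on the closed ball of radius $b>0$ about $z^*\in X$. Let $L$ be the sum of the Lipschitz constants of the $f_i$ on that ball.

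First take $y\in\prod_i\Omega_i$ with $\|y-\mathbf z^*\|\le b$. Its mean $\bar y$ and the point $P_\Omega(\bar y)$ lie in the ball, and $\operatorname{dist}(\bar y,\Omega_i)\le\|\bar y-y_i\|\le\|\Pi y\|$. Thus
$$f^*-\Phi(y)\le f(P_\Omega(\bar y))-\Phi(y)\le L\big(\omega(\|\Pi y\|)+\|\Pi y\|\big).$$
Comparison with $z^*$ also gives $f^*-\Phi(y)\le Lb$. Given $\delta>0$, use the first bound if $\|\Pi y\|\le\delta$ and the second otherwise. In both cases,
$$f^*-\Phi(y)\le L(\omega(\delta)+\delta)+Lb\|\Pi y\|/\delta.$$

If instead $y\in\prod_i\Omega_i$ and $\|y-\mathbf z^*\|>b$, apply this bound to $y'=\mathbf z^*+\lambda(y-\mathbf z^*)$ with $\lambda=b/\|y-\mathbf z^*\|$. Convexity gives $\lambda(f^*-\Phi(y))\le f^*-\Phi(y')$, and $\Pi y'=\lambda\Pi y$. Consequently, for all $y\in\prod_i\Omega_i$,
$$f^*-\Phi(y)\le L(\omega(\delta)+\delta)\Big(1+\frac{\|y-\mathbf z^*\|}b\Big)+\frac{Lb}\delta\|\Pi y\|.\tag{17}$$

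Take $y=v$ and $\delta=s^{-1/12}$. The last term of (17) is at most $\frac12s^{1/3}\|\Pi v\|^2+Cs^{-1/6}$. Put $e=\omega(s^{-1/12})+s^{-1/12}$. Combining (12), (13), (15), and (17), we obtain
$$\dot W^z\le C\,\frac es\,(1+W^{z^*})\qquad(z\in X).$$
The Dini condition gives $\int^\infty e\,dt/s<\infty$. Gronwall's inequality with $z=z^*$ shows that $W^{z^*}$, and hence $v$, is bounded.

For every $z\in X$, the function $W^z$ is now bounded below, and its derivative is bounded above by an integrable function. Hence $W^z$ converges. Moreover, $\liminf Q\le0$, since otherwise (15) would force $W^{z^*}\to-\infty$.

We finish by the usual Fejér argument. By (O′), some $y\in X$ satisfies $W^y(t_k)\to0$ along a sequence $t_k\to\infty$. Since $W^y$ converges, its limit is zero. By (12) and (13), $v\to\mathbf y$.

*Proof of (v).* If the velocities converge, (11) forces a common limit $y$, and $y\in\Omega$ by (ii). Suppose that $f(z)<f(y)$ for some $z\in\Omega$. Then (14) gives $s\dot W^z\le-\eta<0$ for large $t$, contrary to (13). Thus $y\in X$. The last assertion follows from (iv) and Remark 5. $\square$

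Step 2 also applies to nonconvex costs. Define the stationary set
$$S=\{y\in\Omega:\ \text{some }g\in\partial f(y)\text{ satisfies }\langle g,z-y\rangle\ge0\text{ for all }z\in\Omega\}.$$

**Theorem 9.** *Let Assumption 3 hold, with every $\Omega_i$ compact and every $\kappa_i>0$. Suppose that $f(S)$ has empty interior. Then every solution satisfies $\inf_{y\in S}\|v(t)-\mathbf y\|\to0$, and all $f(v_i(t))$ converge to the same value in $f(S)$.*

The hypothesis on $f(S)$ holds if the sum $f$ is convex on $\Omega$, because then $S=X$. The individual costs need not be convex. It also holds if $f$ and $\Omega$ are semialgebraic, since a lower semicontinuous semialgebraic function has finitely many Clarke critical values [19].

*Proof.* We adapt the Moreau envelope argument of Davis and Drusvyatskiy [20]. Put $\kappa=\sum_i\kappa_i$, choose $\lambda$ with $\lambda\kappa>N\rho/2$, and define
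$$M=\min_{z\in\Omega}\{f(z)+\lambda W^z\}.$$
We use $\tau=\ln s$ as the time variable, with a prime denoting $d/d\tau=s\,d/dt$. The function $M$ is locally Lipschitz and bounded below.

Call a time *regular* if $M$ and the state are differentiable there and (14) holds. Almost every large time is regular. At such a time, $M'=\lambda(W^{\hat z})'$ for any minimizer $\hat z$, because the nonnegative function $f(\hat z)+\lambda W^{\hat z}-M$ vanishes there.

*Claim.* If $\tau_k\to\infty$ are regular and $\liminf M'(\tau_k)\ge0$, then along a subsequence $W^y(\tau_k)\to0$ and $M(\tau_k)\to f(y)$ for some $y\in S$.

To prove the claim, let $z_k$ be a minimizer at $\tau_k$. By (14),
$$\limsup_k\Big[\Phi(v(\tau_k))-f(z_k)-\tfrac\rho2\|v(\tau_k)-\mathbf z_k\|^2+\Gamma(\tau_k)\Big]\le0.\tag{18}$$
Compactness implies that $\Gamma(\tau_k)$ is bounded. By (O), we may assume that $v(\tau_k),w(\tau_k)\to\mathbf y$ and $z_k\to\hat y$, with $y,\hat y\in\Omega$.

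Since $V/s+J$ does not depend on $z$, the point $z_k$ minimizes $f(z)+\lambda\sum_i(m_i/s)K_i^z$ on $\Omega$. These functions converge uniformly on $\Omega$ to $f(z)+\lambda\kappa\|z-y\|^2$, so $\hat y$ minimizes that function. In particular, $f(y)-f(\hat y)\ge\lambda\kappa\|y-\hat y\|^2$. Now (18) gives
$$(\lambda\kappa-N\rho/2)\|y-\hat y\|^2+\limsup\Gamma(\tau_k)\le0.$$
Thus $\hat y=y$ and $\Gamma(\tau_k)\to0$. The first-order condition for the minimizer $\hat y=y$ says that $y\in S$. By (O), $W^y(\tau_k)\to0$. Since $z_k\to y$, also $M(\tau_k)\to f(y)$. This proves the claim.

We next show that $M$ has a finite limit. If $M\to\infty$, there are arbitrarily late regular times with $M'>0$, contrary to the claim. If $\liminf M<\limsup M$, choose $c\notin f(S)$ strictly between them. For each large $k$, there is an interval after time $k$ on which $M$ rises from $c-1/k$ to $c$ while staying between these values. That interval contains a regular time with $M'>0$. The claim gives $c\in f(S)$, a contradiction. Hence $M\to M_\infty\in\mathbb R$.

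Finally, take any sequence $\tau_k\to\infty$. Choose positive $h_k\to0$ so slowly that $[M(\tau_k)-M(\tau_k-h_k)]/h_k\to0$. There are regular times $\tilde\tau_k\in[\tau_k-h_k,\tau_k]$ at which $M'$ is at least this quotient. By the claim, along a subsequence $W^y(\tilde\tau_k)\to0$ for some $y\in S$ with $f(y)=M_\infty$.

Inequality (14) gives $(W^y)'\le C$, so $W^y(\tau_k)\le W^y(\tilde\tau_k)+Ch_k\to0$. By (12) and (13), $v(\tau_k)\to\mathbf y$ along this subsequence. As the original sequence was arbitrary, the theorem follows. $\square$

For convex costs with $X\ne\emptyset$, a *multiplier* of (4) is a vector $q$ with $\sum_iq_i=0$ such that
$$D(y):=\Phi(y)-f^*-\langle q,y\rangle\ge0\qquad\text{on }\textstyle\prod_i\Omega_i.$$
A multiplier exists if the relative interiors of the $\Omega_i$ meet [11, Theorem 23.8].

**Theorem 10.** *Let Assumption 3 hold with convex costs. Suppose that $X\ne\emptyset$ and that a multiplier exists.*

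*(a) If each $f_i$ is $\mu_i$-strongly convex and $0<\kappa_i\le\mu_i/3$, then $\|v_i(t)-v^*\|=O(t^{-1/2})$, where $X=\{v^*\}$.*

*(b) If all $\kappa_i=0$, then all velocities converge to the same point of $X$. Let $T_0$ be a time after which the constraints hold. The average $\bar v(t)$ of $v$ over $[T_0,t]$ satisfies $\|\Pi\bar v\|+|\Phi(\bar v)-f^*|=O(1/t)$.*

*In both cases, along each solution the accelerations are bounded, all distances stay away from $r$, and the lengths of the initial links stay away from $R$.*

*Proof.* For $z\in X$ and $t\ge T_0$, (10) gives
$$\frac d{dt}\big(E^z+\langle q,x\rangle\big)\le\sum_i\kappa_iK_i^z-D(v)-\sum_im_i\gamma_i\|v_i-w_i\|^2.\tag{19}$$
In case (b), the right side is nonpositive. In case (a), $\mathbf z$ minimizes $D$ on $\prod_i\Omega_i$, so $D(v)\ge\sum_i\frac{\mu_i}2\|v_i-z\|^2$. Also $K_i^z\le\frac32\|v_i-z\|^2+\|v_i-w_i\|^2$. The right side is therefore nonpositive once $m_i\gamma_i\ge\kappa_i$ for all $i$.

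Since $\langle q,x\rangle=\langle q,\Pi x\rangle$ is bounded, $E^z$ is bounded in both cases. This bounds $V$, $v$, and $w$, which proves the last assertion. It also gives $m_i\|v_i-z\|^2\le C$, which proves (a).

In case (b), the functions $D(v)$ and $\|v-w\|^2$ are integrable by (19). They are Lipschitz in time, so they tend to zero, and hence $\dot w\to0$. For each fixed $T>0$,
$$T\,\Pi w(t)=\Pi x(t+T)-\Pi x(t)+o(1).$$
Thus $\limsup\|\Pi w\|\le2\Delta/T$ for every $T$. It follows that every cluster point of $v$ has the form $\mathbf y$ with $y\in X$.

For two such points $y,y'$, the difference $E^y-E^{y'}$ converges by (19). Along the two defining sequences it tends to $-\sum_im_i\|y-y'\|^2$ and to $\sum_im_i\|y-y'\|^2$. Hence $y=y'$. Finally, (11) gives $\|\Pi\bar v\|=O(1/t)$, and Jensen's inequality gives $0\le D(\bar v)\le C/(t-T_0)$. These two bounds prove the stated rate. $\square$

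**Remark 11.** For the compact sets and strictly convex costs of [5], $X$ is one point. Theorem 8 then gives convergence to that point without relative velocities, gain thresholds, or an assumption of permanent connectivity. Compared with [3], it allows noncoercive costs and, in part (iv), unbounded optimal sets. It does not cover the directed graphs of [3] or the time-varying costs of [4]. Its convergence is asymptotic, so it does not improve the settling time in [6].

## 5. Examples

The examples in this section are analytic. The first two concern the algorithm of [5],
$$u_i=-\sum_{j\in N_i}\nabla_{x_i}V_{ij}-\alpha\sum_{j\in N_i}\operatorname{sgn}(v_i-v_j)-\nabla f_i(v_i)-\beta\nu_i(v_i),\tag{20}$$
whose potential forces are bounded by a constant $F$. They explain why we changed the law.

**Example 12.** Let $n=1$, $N=2$, $f_i(v)=v^2/2$, and $\Omega_i=[-1,1]$. Put $\ell=x_2-x_1$, and take $\ell(0)=\varepsilon>0$ and $v_1(0)=-v_2(0)=1/2$.

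Under (20) with $\alpha>F$, while the agents are neighbors, $|\dot\ell|$ decreases at rate at least $2(\alpha-F)$ whenever it is nonzero. Hence $|\ell-\varepsilon|\le1/(4(\alpha-F))$, and the graph stays connected for large $\alpha$ and small $\varepsilon$. On the other hand, $|\ddot\ell|\le U:=2(F+\alpha+\beta)+1$, so $\ell(1/U)\le\varepsilon-1/(2U)$. The agents collide if $\varepsilon<1/(2U)$. Thus the collision statement in [5] needs a restriction on the initial state.

**Example 13.** Let $n=N=2$, and let $\Omega_1,\Omega_2$ be the closed unit disks centered at $(0,1)$ and $(0,-1)$. Take $f_i(v)=\frac12\|v-(1,0)\|^2$. These costs and sets satisfy the assumptions of [5], and $X=\{0\}$.

The first component of $\nu_i(v_i)$ has absolute value at most $|v_{i1}|$. The interaction terms in (20) cancel in the sum over agents, so
$$\frac d{dt}(v_{11}+v_{21})\ge2-(1+\beta)(|v_{11}|+|v_{21}|).$$
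Hence (20) cannot produce $v_1,v_2\to0$, whatever the gains. Algorithm (7) with positive $\kappa_i$ does so from every connected and separated initial state, by Theorem 8(iii).

The last result shows that both the Dini condition and the growth of $m_i$ are needed in Theorem 8(iv).

**Theorem 14.** *Let $\omega$ be bounded, continuous, concave, and nondecreasing on $[0,\infty)$, with $\omega(0)=0<\omega(1)$. There is a problem with $N=2$, $n=3$, linear costs, and $X\ne\emptyset$ whose constraint sets have modulus $C\omega$ at an optimal point and which has the following property. Under (7) with potential (6), every solution starting connected and separated has unbounded $v$ in either of these cases:*

*(a) $\kappa_1,\kappa_2>0$ and $\int_0^1\omega(\delta)\,d\delta/\delta=\infty$;*

*(b) $\kappa_1=\kappa_2=0$ and $\omega(\delta)=\min\{\delta^{1/4},1\}$, in which case the sets are semialgebraic.*

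*Proof.* Take $f_1(\xi)=-\xi_2$, $f_2=0$, and
$$\Omega_1=\{\xi:\xi_1\ge0,\ \xi_3\ge0,\ \xi_2\le\xi_1\omega(\xi_3/\xi_1)\},\qquad\Omega_2=\{\xi:\xi_3=0\},$$
where $\xi_1\omega(\xi_3/\xi_1)$ means zero at $\xi_1=0$. This expression is continuous, concave, and positively homogeneous, so both sets are closed convex cones. We have
$$\Omega=\{\xi:\xi_1\ge0,\ \xi_2\le0,\ \xi_3=0\},\qquad X=\{(\xi_1,0,0):\xi_1\ge0\}.$$

To check the modulus, let $\|y-(1,0,0)\|\le1/4$. Put $\delta=\max_i\operatorname{dist}(y,\Omega_i)$ and $\xi=P_{\Omega_1}(y)$. Then $\xi_1\in[3/4,5/4]$ and $0\le\xi_3\le2\delta$. By concavity of $\omega$,
$$\operatorname{dist}(y,\Omega)\le\delta+\xi_3+(\xi_2)_+\le3\delta+\tfrac54\omega(8\delta/3)\le C\omega(\delta).$$

Suppose that $v$ is bounded. Then $w$ is bounded, and (10) gives $V\le C(1+t)$. Potential (6) satisfies $|\psi_{12}'|\le C(1+\psi_{12})^2$, so $\|\nabla_{x_1}V\|\le Ct^2$ for $t\ge1$. Define
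$$p_1=(1,\omega(t^{-4}),t^{-4})\in\Omega_1,\qquad p_2=(1,\omega(t^{-4}),0)\in\Omega_2.$$
For large $t$, the point $v_i+p_i$ lies in the cone $\Omega_i$. Use it as $z$ in (8) and add the two inequalities. Since $\nabla_{x_2}V=-\nabla_{x_1}V$, we obtain
$$\sum_{i=1}^2m_i\langle\dot v_i+\dot w_i,p_i\rangle\ge\omega(t^{-4})-Ct^{-2}.$$

Divide by $m_1$ and integrate. The ratio $m_2/m_1$ and the components of $p_i$ are bounded, monotone, and locally Lipschitz. Thus $(m_i/m_1)p_i$ has finite total variation, and integration by parts shows that the left side stays bounded. In both cases, however, $\int^\infty\omega(t^{-4})\,dt/m_1(t)=\infty$, while the error term is integrable. This is a contradiction. $\square$

## 6. Conclusion

An initially connected and separated flock can optimize its velocity under compatible private constraints while sensing only the relative positions of its neighbors. The barrier potential keeps the group together, and the growing masses turn this confinement into an increasing penalty on velocity disagreement. For convex costs, the velocities approach the optimal set if it is nonempty and bounded. They converge to one optimal point under a Dini condition that is sharp for the law. We leave open the case of prescribed input bounds, and whether another law with the same sensing solves every solvable convex problem.
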